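# On stochastic lot-sizing problems with crossing orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-stage stochastic lot-sizing on a scenario tree with $N$ nodes when orders may cross in time. We give a fully polynomial-time approximation scheme when lead times are bounded by a constant and unit holding costs grow by at most a polynomial factor along each scenario. Under standard complexity assumptions, neither condition can be dropped. With unbounded lead times, approximation within $2^{\log^{1-\varepsilon}N}$ is NP-hard even for stationary costs. With arbitrary holding costs, the problem contains every fixed-charge linear program, and the lead time plays the role of treewidth. For arbitrary holding costs and any fixed lead time bound, we obtain the ratio $N^{O(1/\log\log N)}$ in quasi-polynomial time. For bounds of 14 or more, the exponent is optimal up to a factor $O(\log\log\log N)$, unless NP has subexponential algorithms.

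**Key words:** stochastic programming, lot-sizing, random lead times, order crossing, approximation scheme, hardness of approximation.

## 1. Introduction

Huang and Küçükyavuz [12] introduced a lot-sizing model in which costs, demands and lead times follow an arbitrary process given by a scenario tree. They solve it in polynomial time, provided that no order is overtaken by a later one. This assumption often fails. For example, an air shipment may arrive before a sea shipment that was ordered earlier. In this paper we determine how well the model can be approximated without the assumption.

Two parameters govern the answer. The first is the largest lead time $L$. The second is the largest factor $\kappa$ by which the unit holding cost rises along a scenario. Stationary, discounted and zero holding costs all have $\kappa=1$. Our results are as follows, where $\varepsilon>0$ is arbitrary.

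| | $\kappa$ polynomially bounded | Arbitrary holding costs |
|---|---|---|
| **$L$ fixed** | Fully polynomial-time approximation scheme (Theorem 3). | Ratio $O(N^\varepsilon)$ in polynomial time and $N^{O(1/\log\log N)}$ in quasi-polynomial time (Theorem 9). The latter is nearly optimal for $L\ge14$, unless NP has subexponential algorithms (Theorem 8). |
| **$L$ arbitrary** | No ratio $2^{\log^{1-\varepsilon}N}$ in polynomial time, even for stationary costs, unless P = NP (Theorem 4). | Equivalent to general fixed-charge linear programming (Theorem 5). |

The scheme places no restriction on demands, probabilities, or fixed and variable order costs. All our algorithms meet every demand exactly on time.

**Relevant literature.** Guan and Miller [9] give a polynomial algorithm for scenario trees with zero lead times. Jiang and Guan [13] reduce the running time of [12] to $O(N^2)$. The classical policies of Kaplan [14] and Ehrhardt [8] also rule out crossing. Nevison and Burstein [17] describe optimal solutions with crossing when demands are deterministic. Robinson et al. [18] and Disney et al. [7] study the effect of crossing on order-up-to policies. In a robust model, Guillaume et al. [10] show that crossing makes it NP-hard to find the best lead time scenario for a given plan.

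For stochastic demands without crossing, Halman et al. [11] give an approximation scheme for independent demands and convex costs. Levi and Shi [15] give a 3-approximation with fixed order costs and a constant lead time. We know of no published approximation guarantee or lower bound for the model of [12] with crossing.

In Section 5 we work with programs of bounded treewidth. Bienstock and Muñoz [4] approximate such programs when small constraint violations are allowed. Without a treewidth bound, finding sparse exact solutions is hard to approximate [1]. Our lower bound for bounded treewidth borrows four ideas: forcing integrality through one quadratic identity [16], linear descriptions by repeated reflection [3, 20], Toom's multiplication by evaluation [19], and the usual amplification of a gap by products.

**Outline.** Section 2 defines the problem. Section 3 gives the approximation scheme. Section 4 treats long lead times with stationary costs. Section 5 treats arbitrary holding costs: we prove the equivalence in Section 5.1, the lower bound in Section 5.2, and the upper bound in Section 5.3.

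## 2. Stochastic lot-sizing problem with crossing orders

We use the notation of [12]. The scenario tree has node set $\mathcal V$, $N=|\mathcal V|$, and root 1. All leaves lie in period $T$. Node $n$ lies in period $t_n$ and has parent $a_n$ and probability $p_n>0$. The probabilities of the children of a non-leaf node $n$ add up to $p_n$. Let $\mathcal P_n$ be the path from the root to $n$, $\mathcal V_n$ the subtree rooted at $n$, and $\mathcal C_n$ the set of children of $n$.

Node $n$ has a demand $d_n$, a fixed order cost $f_n$, a variable order cost $c_n$, a holding cost $h_n$ and an integer lead time $\ell_n$. All data are nonnegative and rational. The lead time is known when the order is placed, and an order due after period $T$ never arrives. The *stochastic lot-sizing problem with random lead times* (RLTSLSP) is

$$
\begin{array}{lll}
\min & \sum_{n\in\mathcal V}p_n(f_nx_n+c_ny_n+h_nz_n)\\
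\text{s.t.} & z_n=z_{a_n}+\sum_{j\in\mathcal P_n:\ t_j+\ell_j=t_n}y_j-d_n & \text{for } n\in\mathcal V,\\
& x_n\in\{0,1\},\quad y_n,z_n\ge0,\quad y_n>0\Rightarrow x_n=1 & \text{for } n\in\mathcal V,
\end{array}\tag{1}
$$

with $z_{a_1}=0$. Here $y_n$ is the order quantity and $z_n$ is the ending inventory.

Let $L=\max\{1,\max_n\ell_n\}$. Orders cannot cross if $L=1$. Let $\kappa\ge1$ be the smallest number with $h_n\le\kappa h_m$ for all $m$ and all $n\in\mathcal V_m$, and let $\kappa=\infty$ if there is none. We write $|I|$ for the encoding length of the instance and OPT for its optimal value. Logarithms are to base 2.

We assume that the instance is feasible and, after scaling, that the demands are integers. For fixed $x$, problem (1) is a linear program with $N$ equations and coefficients in $\{0,\pm1\}$. Cramer's rule gives the following fact.

**(F)** If this linear program is feasible, it has an optimal solution whose coordinates are at most $N!\sum_nd_n$ and are multiples of $1/\Delta$, for one positive integer $\Delta\le N!$.

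## 3. Approximation scheme for bounded lead times

Throughout this section $\kappa<\infty$ and $0<\varepsilon\le1$.

### 3.1. Grid property

For a node $n$ and a period $\tau$, let
$$Y_n(\tau)=\sum_{j\in\mathcal P_n:\ t_j+\ell_j=\tau}y_j$$
be the amount ordered so far for delivery in period $\tau$. We set $Y_{a_1}\equiv0$. The delivery at node $n$ is $Y_n:=Y_n(t_n)$. Let $H_m=\sum_{n\in\mathcal V_m}p_nh_n$.

**Lemma 1.** *The holding cost $\mathrm{HC}=\sum_np_nh_nz_n$ of any feasible solution satisfies*
$$\mathrm{HC}=\sum_mH_m(Y_m-d_m)\quad\text{and}\quad\sum_mH_m|Y_m-d_m|\le2\kappa T\cdot\mathrm{HC}.$$

*Proof.* The identity follows from $z_n=\sum_{m\in\mathcal P_n}(Y_m-d_m)$. For the inequality, note that $|Y_m-d_m|\le z_m+z_{a_m}$ and $\sum_{n\in\mathcal V_m}p_n\le Tp_m$. Hence $H_m\le\kappa Tp_mh_m$, and $H_m\le\kappa Tp_mh_{a_m}$ for $m\ne1$. The sum is therefore at most
$$\kappa T\Big(\sum_mp_mh_mz_m+\sum_{m\ne1}p_mh_{a_m}z_{a_m}\Big)\le2\kappa T\cdot\mathrm{HC}.\qquad\square$$

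The algorithm of [12] rests on the semi-Wagner-Whitin property, which confines cumulative orders to the $N$ cumulative demands. We instead treat each delivery period separately, and use a grid that becomes finer near the single-period demands. Let
$$\delta=1/\lceil2\kappa T/\varepsilon\rceil,\qquad U=N\cdot N!\,\Big(1+\sum_nd_n\Big),\qquad\mathcal D=\{0\}\cup\{d_n:n\in\mathcal V\}.$$
Let $\mathcal G$ be the set of nonnegative numbers $d+k2^i$, where $d\in\mathcal D$ and the integers $k,i$ satisfy $|k|\le2/\delta+1$ and $\delta/(2U)\le2^i\le4U$. Then $|\mathcal G|=O(N\delta^{-1}\log(U/\delta))$.

**Proposition 2.** [Grid property] *There is a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ in which every $Y_n(\tau)$ lies in $\mathcal G$.*

*Proof.* Take an optimal solution as in (F). Let $\rho(Y)$ be the distance from $Y$ to $\mathcal D$, and put $\psi(Y)=Y+\delta\rho(Y)$. The map $\psi$ is nondecreasing and $(1+\delta)$-Lipschitz, and $\psi(0)=0$.

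We first claim that $[Y,\psi(Y)]$ contains a grid point for each value $Y=Y_n(\tau)$. This is clear if $\rho(Y)=0$. Otherwise $1/U\le\rho(Y)\le U$ by (F). Choose $i$ with $\delta\rho(Y)/2<2^i\le\delta\rho(Y)$, and let $d\in\mathcal D$ be nearest to $Y$. The smallest number $d+k2^i\ge Y$ is at most $\psi(Y)$ and has $|k|\le2/\delta+1$. This proves the claim. Also $\psi(Y)\le2U\le\max\mathcal G$.

Draw one number $\theta$ uniformly from $[0,1)$. If $\psi(Y)\in\mathcal G$, put $\varphi(Y)=\psi(Y)$. Otherwise let $g<\psi(Y)<g'$ be the neighboring grid points. Put $\varphi(Y)=g'$ if $\psi(Y)-g>\theta(g'-g)$, and $\varphi(Y)=g$ otherwise. For each $\theta$, the map $\varphi$ is nondecreasing and $\varphi(0)=0$. Moreover $\mathbb E\,\varphi(Y)=\psi(Y)$, and the claim gives $\varphi(Y)\ge Y$ for all the values $Y=Y_n(\tau)$.

Define new orders by
$$y'_n=\varphi\big(Y_n(t_n+\ell_n)\big)-\varphi\big(Y_{a_n}(t_n+\ell_n)\big)\ge0.$$
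The sums telescope, so $Y'_n(\tau)=\varphi(Y_n(\tau))\in\mathcal G$. No delivery decreases, so the new solution is feasible.

If $y_n=0$ then $y'_n=0$, so the fixed cost does not increase. The Lipschitz bound gives $\mathbb E\,y'_n\le(1+\delta)y_n$. By Lemma 1, the expected holding cost is
$$\sum_mH_m(\psi(Y_m)-d_m)\le\mathrm{HC}+\delta\sum_mH_m|Y_m-d_m|\le(1+\varepsilon)\mathrm{HC}.$$
Hence some $\theta$ gives the required solution. □

### 3.2. DP algorithm

The inventory can still take exponentially many values. We therefore keep it out of the state and compute the least inventory needed for each cost level.

The *pipeline* entering node $n$ is $\pi=(Y_{a_n}(t_n),\dots,Y_{a_n}(t_n+L-1))\in\mathcal G^L$. Note that $Y_{a_n}(t_n+L)=0$. A *move* at $n$ chooses $Y_n(t_n+\ell_n)\in\mathcal G$ with $Y_n(t_n+\ell_n)\ge Y_{a_n}(t_n+\ell_n)$. The move determines $y_n$, $Y_n$, the pipeline $\pi'$ entering the children, and the quantity
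$$g_n=p_nf_n\mathbf 1[y_n>0]+p_nc_ny_n+H_n(Y_n-d_n).$$
By Lemma 1, the total cost is $\sum_ng_n$.

For an estimate $\Gamma>0$ of OPT, let
$$\eta=\varepsilon\Gamma/N,\qquad\hat g_n=\lceil g_n/\eta\rceil,\qquad K=\lceil4\kappa TN/\varepsilon\rceil+N.$$
Let $r_n(\pi,k)$ be the least incoming inventory with which all demands in $\mathcal V_n$ can be met, given the pipeline $\pi$, by moves whose values $\hat g$ add up to $k$. Then
$$r_n(\pi,k)=\min_{\text{moves}}\ \min_{\hat g_n+\sum_{m\in\mathcal C_n}k_m=k}\Big(d_n-Y_n+\max_{m\in\mathcal C_n}r_m(\pi',k_m)\Big)^+.\tag{2}$$
An empty maximum is 0 and an empty minimum is $\infty$. We evaluate the inner minimum by adding one child at a time, and discard all partial sums outside $[-K,K]$.

> **Algorithm 1.** An approximation scheme for RLTSLSP
>
> 1. Test by linear programming whether there is a solution of cost zero. If so, return it.
> 2. For each power of two $\Gamma$ in the range for OPT given by (F):
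>    - compute (2) from the leaves to the root;
>    - find the least $k$ with $r_1(0,k)=0$, if there is one, and recover the orders by backtracking.
> 3. Return the cheapest solution found.

**Theorem 3.** *RLTSLSP can be approximated within a factor $1+\varepsilon$ in time $(\kappa|I|/\varepsilon)^{O(L)}$, whether or not orders cross. For fixed $L$ and polynomially bounded $\kappa$, this is a fully polynomial-time approximation scheme.*

*Proof.* By (F), a positive optimal value lies between $2^{-\mathrm{poly}(|I|)}$ and $2^{\mathrm{poly}(|I|)}$. So polynomially many values of $\Gamma$ suffice, and one of them satisfies $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$. Fix this value.

By Lemma 1, the solution of Proposition 2 has $\sum_n|g_n|\le2\kappa T(1+\varepsilon)\mathrm{OPT}\le4\kappa T\Gamma$. Hence $\sum_n|\hat g_n|\le K$, and none of its partial sums is discarded. The algorithm thus finds a feasible solution of cost at most
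$$\eta k\le(1+\varepsilon)\mathrm{OPT}+N\eta\le(1+3\varepsilon)\mathrm{OPT}.$$
Each value of $\Gamma$ takes $O(N|\mathcal G|^{L+1}K^2)$ operations on numbers of polynomial length. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

## 4. Long lead times with stationary costs

We now show that the bound on lead times is needed even for the simplest costs. Consider a monotone formula
$$\Phi=\bigwedge_{g}\ \bigvee_{C\in g}\ \bigwedge_{a\in C}X_a$$
with clauses $g$, nonempty terms $C$, and $n$ variable occurrences. Let $\mathrm{opt}(\Phi)\ge1$ be the least number of true variables in a satisfying assignment. Dinur and Safra [6] prove that, for every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{opt}(\Phi)$ within $2^{\log^{1-\varepsilon}n}$.

**Theorem 4.** *For every $\varepsilon>0$, it is NP-hard to approximate RLTSLSP within $2^{\log^{1-\varepsilon}N}$. This holds even if $f_n=1$, $c_n=0$ and $h_n=h$ at all nodes, and $h$, the demands and the inverse probabilities are bounded by a polynomial in $N$.*

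*Proof.* Given $\Phi$, let $K=n^2$.

*Slots.* We reserve $\sigma$ consecutive delivery periods, called slots. There is a slot $\nu_C$ for each term, and a slot $s_{Ca}$ for each $a\in C$. For each variable $a$ there is a slot $w_a$, and slots $b_{ai},b'_{ai},b''_{ai}$ for $0\le i\le\log K$. Thus $\sigma=O(n\log n)$, and we may assume $2\sigma+1\le K$.

A node *orders for* a slot if its lead time makes its order arrive in that slot. The name of a slot also denotes its *load*, the total ordered for it on the path to the current node.

*The trunk.* The tree starts with a path, the trunk. It first has one node ordering for each slot other than the $w_a$. At the last of these nodes we test the equations
$$\sum_{C\in g}\nu_C=1,\qquad\nu_C+s_{Ca}+b_{a0}=1,\tag{3}$$
$$b_{ai}+b'_{ai}=2^i,\qquad b_{ai}+b''_{ai}=2^i,\qquad b_{a,i+1}+b'_{ai}+b''_{ai}=2^{i+1},\tag{4}$$
for all indices for which the slots exist. For each variable $a$, the trunk then has $K$ nodes ordering for $w_a$. At the $k$th of them we test
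$$w_a+\sum_{i\in B(k)}b_{ai}=k,\qquad\text{where }k=\sum_{i\in B(k)}2^i.\tag{5}$$
The trunk ends in a *main* scenario, which has one more node ordering for each slot and has demand $K$ in every slot.

*Tests.* Each equation says that the loads of a set $S$ of slots add up to an integer $\beta$. To test it at a trunk node, attach a path with one node ordering for each slot outside $S$. This path splits into two scenarios:

- The *flat* scenario has one node ordering for each slot in $S$, and has demand $K$ in every slot.
- The *bulk* scenario has no further ordering nodes, and has demand $\beta+K(\sigma-|S|)$ in the last slot.

The slots come after all ordering nodes and are followed by $G$ further periods. All other demands are zero. Orders at all other nodes are due after the horizon.

Let $J$ be the number of tests, and put
$$\Lambda=2nK,\quad E=\frac1{24nK},\quad\eta=\frac E\sigma,\quad h=\frac{4J\Lambda}\eta,\quad G=\frac{\Lambda J\sigma^2K}\eta.$$
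Each flat scenario has probability $1/(4J)$, and each bulk scenario has probability $1/(Jh\sigma^2K)$. The main scenario has the remaining probability, which is at least $1/2$. All these numbers, or their inverses, are polynomial in $n$, and so is $N$.

*From an assignment to orders.* Take an optimal assignment. Put $b_{a0}=0$ if $X_a$ is true and $b_{a0}=1$ otherwise. Put $\nu_C=1$ for one true term of each clause, and $\nu_C=0$ for the others. Equations (3) and (4) determine the remaining loads other than the $w_a$, and these lie in $[0,K]$. Each of the $K$ trunk orders for $w_a$ is $1-b_{a0}$, so (5) holds. Each order off the trunk raises its slot to $K$.

Inventory is now held only in bulk scenarios, at most $\sigma K$ units for at most $\sigma$ periods. Its total expected cost is at most 1. Each scenario has at most $K\,\mathrm{opt}(\Phi)+2\sigma$ orders. Thus $\mathrm{OPT}\le2K\,\mathrm{opt}(\Phi)$.

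*From orders to an assignment.* Take a solution of cost $Q\le\Lambda$. By the choice of $h$, every inventory in a flat scenario is at most $\eta$. So each of its deliveries is within $\eta$ of $K$. By the choice of $G$, the final inventory of a bulk scenario is at most $\eta$. The two scenarios of a test have the same deliveries outside $S$. Hence every tested equation holds with error at most $\sigma\eta=E$.

Let $\mu_a=1-b_{a0}$, and make $X_a$ true if $\mu_a\ge1/(2n)$. By (3), each clause has a term with $\nu_C\ge(1-E)/n$. Every $a$ in that term has $\mu_a\ge\nu_C-E\ge1/(2n)$. So $\Phi$ is satisfied.

By (4), $|b_{a,i+1}-2b_{ai}|\le3E$, and hence $|b_{ai}-2^ib_{a0}|\le3E(2^i-1)$. By (5), the load of $w_a$ after its $k$th trunk order is within $3EK$ of $k\mu_a$. If $X_a$ is true, each of these $K$ orders is at least $\mu_a-6EK>0$. Trunk nodes have probability at least $1/2$, so at most $2Q/K$ variables are true.

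If $Q>\Lambda$, the all-true assignment meets the same bound. A ratio $\rho$ for RLTSLSP therefore gives the ratio $4\rho$ for $\mathrm{opt}(\Phi)$, and the theorem follows from [6]. □

## 5. Arbitrary holding costs

### 5.1. Lead time and treewidth

A *fixed-charge program* (FCP) is a problem
$$\min\Big\{\sum_j\big(\bar f_j\mathbf 1[\xi_j>0]+\bar c_j\xi_j\big):\ A\xi=b,\ \xi\ge0\Big\},$$
with integer $A,b$ and rational $\bar f,\bar c\ge0$. A *tree decomposition* is a tree of sets of variables, called bags. The variables of each equation must lie in a common bag, and the bags containing any one variable must form a nonempty subtree. Every FCP has a decomposition with a single bag.

**Theorem 5.** [Equivalence]

(i) *RLTSLSP is an FCP with a tree decomposition whose bags have at most $L+3$ variables.*

(ii) *Given a feasible FCP and a tree decomposition whose bags have at most $w$ variables, one can construct in polynomial time an instance of RLTSLSP with lead times at most $w+6$ and the same optimal value. Any solution of this instance yields, in polynomial time, a solution of the FCP of no greater cost.*

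*Proof.* For (i), use the scenario tree. The bag at $n$ consists of $z_n$, $z_{a_n}$, and the $y_j$ with $j\in\mathcal P_n$ and $t_j\ge t_n-L$.

For (ii), compute by Cramer's rule an integer $U$ of polynomial length that bounds the coordinates of all basic solutions. Some optimal solution is basic. Every basic feasible solution costs less than $M=1+\sum_j(\bar f_j+U\bar c_j)$.

*Step 1: reduction to sums.* Let $R=w+3$. We build a rooted tree with a variable $\xi_v\ge0$ at each node $v$, subject to relations
$$\xi_v=\beta+\sum_{u\in J}\xi_u.\tag{6}$$
Here $\beta\ge0$ is an integer, and $J$ consists of at most two proper ancestors of $v$, each at distance at most $R$. A node may have several relations or none.

Regard nodes whose depths are congruent modulo $R$ as the successive contents of one register. The latest contents of all $R$ registers are then within distance $R$. The tree consists of rounds, which are paths of $R$ nodes. The first round sets every register to zero. In a later round each node copies its $R$th ancestor, except that one register does one of the following:

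- it takes an arbitrary nonnegative value;
- it becomes a constant plus the sum of at most two distinct registers;
- it keeps its value and is required to equal another register.

Descend the tree decomposition, branching where it branches, and keep the current bag in $w$ registers. When a variable first appears, a register not needed by the current bag takes an arbitrary value. That node receives the costs of the variable, and all other nodes have cost zero.

Check each equation in one bag that contains its variables. To do so, move terms so that both sides have nonnegative coefficients. Evaluate each side by repeated doubling and adding, following the binary digits of the coefficients. This uses two registers for the results and one for the copy needed in doubling. Then require the results to be equal.

The new system has polynomial size and is equivalent to the FCP. For a solution bounded by $U$, all its values and constants are at most $\Theta=(U+1)(1+\sum|A_{ij}|+\sum|b_i|)$.

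*Step 2: the scenario tree.* Let $L=R+3=w+6$. The nodes from Step 1 become the *main* nodes of the scenario tree, with lead time $L$. Let $T=L+\max_vt_v$ over main nodes $v$. Demands and costs are zero unless stated otherwise. We state costs after multiplication by the node probability, so any positive probabilities will do. We represent the variables by
$$\xi_v=t_v\Theta-\sum_{j\in\mathcal P_v}y_j.\tag{7}$$

A *probe* $(g,\tau,D)$, with $t_g<\tau\le T$, is a new path from node $g$ down to period $T$. Its nodes have fixed cost $M$ and lead time $L$. Its node in period $\tau$ has demand $D$ and holding cost $M\cdot N!$, where $N$ is the final number of nodes. The probe is *tight* if it places no order and that node has zero inventory. In that case, the orders on $\mathcal P_g$ that arrive by period $\tau$ add up to exactly $D$.

Give each main node $v$ a new child $g$ whose order arrives in period $t_v+L$. Its fixed and variable costs are those of $\xi_v$. Add the probe $(g,t_v+L,t_v\Theta)$. Tightness means $y_g=\xi_v$. So $\xi_v$ is nonnegative and its cost is paid.

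Next consider a relation (6) with $J=\{u,u'\}$ and $t_u>t_{u'}$. Give $v$ a new child $g$ whose order arrives in period $t_u+L$. Give $g$ a child $g'$ whose order arrives in period $t_{u'}+L$, so that it overtakes the order of $g$. Add the probes
$$(g,\ t_u+L,\ t_u\Theta),\qquad(g',\ t_{u'}+L,\ t_{u'}\Theta),\qquad(g',\ t_v+L,\ t_v\Theta-\beta).$$
Since $t_{u'}+L\ge t_v+3$, the lead times lie in $[1,L]$ and the probes are well defined.

The first probe counts the orders on $\mathcal P_u$ and $y_g$, so it says $y_g=\xi_u$. The second counts the orders on $\mathcal P_{u'}$ and $y_{g'}$, so it says $y_{g'}=\xi_{u'}$. The third counts all orders on $\mathcal P_{g'}$, and says $\xi_v=\beta+y_g+y_{g'}$. If $|J|=1$, omit $g'$ and the second probe, and attach the third probe to $g$. If $J=\emptyset$, attach only the third probe, to $v$.

*Step 3: correspondence.* An optimal basic solution of the FCP gives the main orders $y_v=\Theta-\xi_v+\xi_{a_v}\ge0$, with $\xi_{a_1}=0$. Choosing the other orders as above makes all probes tight. The resulting solution has the same cost.

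Conversely, take a lot-sizing solution. If its cost is at least $M$, return any basic feasible solution of the FCP. Otherwise fix its $x$ and compute an optimal basic solution of the remaining linear program. No probe places an order. The inventory at each probe's demand node is less than $1/N!$, so it is zero by (F). All probes are therefore tight, and (7) gives a solution of the FCP of no greater cost. □

### 5.2. Lower bound for lead times of at most 14

We reduce from PARTITION: given positive integers $e_1,\dots,e_r$, decide whether $\sum_k\sigma_ke_k=0$ for some signs $\sigma_k\in\{\pm1\}$. Let $n$ be the encoding length of the instance. The systems below are homogeneous and contain a scale variable $\lambda\ge0$. Variables are unrestricted in sign unless stated otherwise.

We first express PARTITION by linear constraints and a single quadratic identity. Let $Z=6\sum_ke_k$ and $u_0=v_0=s_0=0$. For $k=1,\dots,r$, impose
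$$
\begin{aligned}
&|u_k|\le Z^k\lambda+u_{k-1},&&v_k=v_{k-1}+2Z^ku_{k-1}+Z^{2k}\lambda,\\
&s_k=s_{k-1}+e_kZ^{r-k}u_k,&&3|s_r|\le Z^r\lambda.
\end{aligned}\tag{8}
$$

**Lemma 6.** *Let $\lambda=1$. System (8) has a solution with $v_r=u_r^2$ if and only if the PARTITION instance is solvable. In that case it has an integer solution with $v_k=u_k^2$ and $|u_k|,|s_k|\le Z^{r+1}$ for all $k$.*

*Proof.* The recursion for $v_k$ gives
$$v_r-u_r^2=\sum_{k=1}^r\big[(Z^k+u_{k-1})^2-u_k^2\big],$$
and each term is nonnegative. So $v_r=u_r^2$ holds exactly when $u_k=\sigma_k(Z^k+u_{k-1})$ for all $k$ and some signs $\sigma_k$.

Any choice of signs defines in this way integers with $|u_k|\le2Z^k$ and $Z^k+u_{k-1}\ge0$. They satisfy $|u_k/Z^k-\sigma_k|\le2/Z$, and so
$$\Big|s_r/Z^r-\sum_k\sigma_ke_k\Big|\le\frac13.$$
Since $\sum_k\sigma_ke_k$ is an integer, $3|s_r|\le Z^r$ holds exactly when it is zero. The remaining assertions follow from the recursions. □

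We next build a linear system in which a violation of $v=u^2$ forces many additional nonzero variables. Let
$$q=\lceil\log\log Z^{r+1}\rceil=O(\log n),\qquad m=4q,\qquad W_i=(m+1)^{2+2^i}.$$
Then $W_q\ge Z^{r+1}$. Define systems $\mathrm{Test}_i(u,v)$ for $0\le i\le q$ as follows.

The system $\mathrm{Test}_0(u,v)$ has a *marked* variable $\mu_j\ge0$ for each integer $j$ with $|j|\le W_0$, and the equations
$$\sum_j\mu_j=\lambda,\qquad\sum_jj\mu_j=u,\qquad\sum_jj^2\mu_j=v.$$

For $i\ge1$, let $X=(m+1)^{1+2^{i-1}}$, so that $X^2=W_i$ and $(m+1)X=W_{i-1}$. The system $\mathrm{Test}_i(u,v)$ has five new variables, the coefficients of the polynomials $\alpha(x)=\alpha_0+\alpha_1x$ and $\gamma(x)=\gamma_0+\gamma_1x+\gamma_2x^2$. It requires $u=\alpha(X)$ and $v=\gamma(X)$. For each $j=1,\dots,m$, it also contains new variables $u^j=\alpha(j)$ and $v^j=\gamma(j)$, and a separate copy of $\mathrm{Test}_{i-1}(u^j,v^j)$.

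**Lemma 7.** *Let $\lambda=1$.*

(i) *If $u$ is an integer with $|u|\le W_i$ and $v=u^2$, then $\mathrm{Test}_i(u,v)$ has a solution in which $m^i$ marked variables equal 1 and the others equal 0. All its values are at most $W_i^2$ in absolute value.*

(ii) *Every solution has at least $m^i$ nonzero marked variables. If $v\ne u^2$, it has at least $m^i+(m-2)^i$.*

*Proof.* We use induction on $i$. For $i=0$, statement (i) holds with $\mu_u=1$. Statement (ii) holds because some $\mu_j$ is nonzero, and if only one is, then $v=u^2$.

Let $i\ge1$. For (i), take $\alpha_1=\lfloor u/X\rfloor$, $\alpha_0=u-\alpha_1X$ and $\gamma=\alpha^2$. Then $|\alpha(j)|\le(m+1)X=W_{i-1}$, so the induction hypothesis applies to every copy.

For (ii), the first bound is immediate. If $v\ne u^2$, the polynomial $\gamma-\alpha^2$ does not vanish at $X$. Its degree is at most two, so $v^j\ne(u^j)^2$ for at least $m-2$ values of $j$. The count is then at least $m\cdot m^{i-1}+(m-2)(m-2)^{i-1}$. □

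**Theorem 8.** *Consider RLTSLSP with lead times at most 14 and arbitrary holding costs.*

(i) *No polynomial-time algorithm has a constant approximation ratio, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

(ii) *No quasi-polynomial-time algorithm has ratio $N^{o(1/(\log\log N\,\log\log\log N))}$, unless every problem in NP can be solved in time $2^{O(n^\delta)}$ for every $\delta>0$.*

*Proof.* Let $\Sigma_1$ consist of (8) and $\mathrm{Test}_q(u_r,v_r)$. The *value* of a system is the least number of nonzero marked variables in a solution with $\lambda=1$. Note that $(1-2/m)^q\ge1/2$. By Lemmas 6 and 7, the value of $\Sigma_1$ is $m^q$ if the PARTITION instance is solvable, and at least $\frac32m^q$ otherwise.

*Products.* Obtain $\Sigma_{t+1}$ from $\Sigma_1$ by unmarking each marked variable $\mu$ and attaching a new copy of $\Sigma_t$ with scale variable $\mu$. By homogeneity, a copy with $\mu>0$ contributes at least the value of $\Sigma_t$. A copy with $\mu=0$ has the zero solution. So the value of $\Sigma_t$ is at most $m^{qt}$ in the solvable case, and at least $(3/2)^tm^{qt}$ otherwise.

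*Decomposition.* Write the sums in $\mathrm{Test}_0$ as three running sums, and add slack variables to the inequalities in (8). The following bags, each together with its scale variable, have at most 8 variables:

- For (8), a path of bags $\{u_{k-1},v_{k-1},s_{k-1},u_k,v_k,s_k\}$. Each slack variable is added to a pendant copy of one such bag.
- For $\mathrm{Test}_i$ with $i\ge1$, a bag with the five coefficients and $u,v$. It is adjacent to $m$ bags with the five coefficients and $u^j,v^j$.
- For $\mathrm{Test}_0$, a path of bags with $\mu_j$ and the three running sums before and after term $j$. It ends in a bag with $u,v$ and the final sums.

Join each test to a bag holding its two arguments, and each copy of $\Sigma_t$ to the bag holding its scale variable. This gives a tree decomposition.

Now require the outermost $\lambda$ to be 1. Replace each unrestricted variable by a nonnegative variable minus $W_q^2$. This preserves the solution constructed in the solvable case. Give each marked variable fixed cost 1, and let all other costs be zero. If the resulting FCP is infeasible, the PARTITION instance is not solvable. Otherwise Theorem 5 turns it into an instance of RLTSLSP with $L\le14$ and the same optimal value.

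*Size.* All coefficients have length polynomial in $n$, and $m^q=2^{O(\log n\log\log n)}$. Hence, for an absolute constant $C$,
$$2^t\le N\le|I|\le2^{Ct\log n\log\log n}.$$
An algorithm with ratio below $(3/2)^t$ decides PARTITION. Taking $t$ constant proves (i).

For (ii), take $t=\lceil n^\delta\rceil$. Then $\log\log N\ge\delta\log n$, and $\log\log\log N\ge\frac12\log\log n$ for large $n$. So the logarithm of the assumed ratio is $o(t)$, and the algorithm decides PARTITION. If its running time is $2^{(\log|I|)^a}$, this takes time $2^{O(n^{2a\delta})}$. As $\delta>0$ is arbitrary, (ii) follows. □

### 5.3. Algorithm for arbitrary holding costs

**Theorem 9.** *Fix $L$. For arbitrary costs and every fixed $\varepsilon>0$, RLTSLSP can be approximated within $O(N^\varepsilon)$ in polynomial time. It can also be approximated within $N^{O(1/\log\log N)}$ in time $N^{O(\log N)}\mathrm{poly}(|I|)$.*

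*Proof.* View the instance as an FCP in the variables $\xi=(y,z)$, with bounds $\xi\le U$ from (F). We use a result of Bodlaender and Hagerup [5]. For fixed $w$, a tree decomposition on $O(N)$ variables with bags of size at most $w$ can be turned, in polynomial time, into a rooted binary one with depth $O(\log N)$ and bags of size at most $3w$. By Theorem 5(i), we obtain bags of size at most $\omega=3(L+3)$.

Assign each equation to one bag containing its variables. A variable is *owned* by the highest bag that contains it. For a bag $s$, let $V_s$ be the set of variables in the subtree of $s$. Let $S_s\subseteq V_s$ consist of those owned above $s$, so that $|S_s|\le\omega$. The *subproblem* at $s$ consists of the bounds on $V_s$ and the equations assigned to the subtree. Its costs are those of the variables in $V_s\setminus S_s$.

*The relaxation.* Fix an integer $k\ge1$, put $B=2^k$, and cut the tree into blocks of $k$ levels. A block with top bag $s$ owns a set $O_s$ of at most $\omega B$ variables. Let $s_1,\dots,s_r$, with $r\le B$, be the top bags of the blocks directly below it.

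For a budget $\beta\ge0$, a *pattern* consists of:

- a set $J\subseteq O_s$ of total fixed cost at most $\beta$;
- nonnegative multiples $\beta_1,\dots,\beta_r$ of $\beta/B$ with sum at most $2\beta$.

There are at most $2^{(\omega+3)B}$ patterns. We define polytopes $K(s,\beta)\subseteq[0,U]^{V_s}$ from the bottom up. The polytope of a pattern consists of the vectors that satisfy the equations of the block, vanish on $O_s\setminus J$, and restrict to a point of $K(s_i,\beta_i)$ for each $i$. Then $K(s,\beta)$ is the convex hull of the union of these polytopes.

Let $j$ be the number of block levels in the subtree of $s$. We prove two statements by induction on $j$.

(a) Every solution of the subproblem with fixed cost at most $\beta$ lies in $K(s,\beta)$.

(b) For every $\xi\in K(s,\beta)$, the subproblem has a solution that agrees with $\xi$ on $S_s$, has no greater linear cost, and has fixed cost at most $(3\omega+3)^j\beta$.

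For (a), let $J$ be the support of the solution in $O_s$. Round the fixed cost in each lower subproblem up to a multiple of $\beta/B$. This adds at most $\beta$ in total, so it gives a pattern whose polytope contains the solution.

For (b), write $\xi$ as a convex combination of one point per pattern. Minimize the linear cost over the weights, keeping their sum and the resulting coordinates in $S_s$ fixed. This linear program has at most $\omega+1$ equations, so a basic optimum uses at most $\omega+1$ patterns.

In each of these points, replace the part on $V_{s_i}$ by the solution given by induction, for every $i$. The replacement leaves $S_{s_i}$ unchanged, and the sets $V_{s_i}\setminus S_{s_i}$ are disjoint and do not occur in the equations of the block. So each point becomes a solution of the subproblem, with fixed cost at most
$$\beta+2\beta(3\omega+3)^{j-1}\le3(3\omega+3)^{j-1}\beta.$$
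Their convex combination is also a solution, and its support lies in the union of their supports. This proves (b).

*The algorithm.* Let $F^*$ be the fixed cost of an optimal solution. Try $\beta=0$ and polynomially many powers of two, so that one choice satisfies $F^*\le\beta\le2F^*$. For each $\beta$, minimize the linear cost over $K(\text{root},\beta)$ and apply (b). By (a), the best result has ratio at most $2(3\omega+3)^j$, where $j=O(1+(\log N)/k)$.

Balas' formulation [2] describes the convex hull of a union of polytopes by one scaled copy of each of their descriptions. Applied at each level, it describes $K(\text{root},\beta)$ by a linear program of size $2^{O(\omega Bj)}\mathrm{poly}(|I|)$. All pattern points used in (b) are ratios of coordinates of one optimal solution of this program, so their lengths do not grow during the recursion. It suffices to record the selected sets $J$, whose total fixed cost obeys the bound in (b), and then solve one linear program on their union.

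The ratio is therefore $O(N^{O(1/k)})$ and the time is $2^{O(2^k(1+(\log N)/k))}\mathrm{poly}(|I|)$, with constants depending on $L$. A large constant $k$ gives the first assertion, and $k=\lceil\log\log N\rceil$ gives the second. □

## 6. Conclusions

We have obtained the following results for stochastic lot-sizing when orders may cross.

1. With bounded lead times and holding costs that grow at most polynomially along each scenario, the problem has a fully polynomial-time approximation scheme.
2. With unbounded lead times, no constant ratio is possible in polynomial time even for stationary costs, unless P = NP.
3. With arbitrary holding costs, lead time and treewidth are equivalent up to an additive constant. For every fixed $L\ge14$, the best ratio in quasi-polynomial time is $N^{1/(\log\log N)^{1+o(1)}}$, unless NP has subexponential algorithms.

Theorem 8 uses numbers with many binary digits, and holding costs that rise sharply along a scenario. Theorem 3 shows that such a rise is necessary for a lower bound of this kind. We leave open the case $2\le L\le13$ with arbitrary holding costs, the factor $\log\log\log N$ between Theorems 8 and 9, and whether Theorem 8(i) holds under the assumption P ≠ NP alone.
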